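# The Hessian Rank Replaces the Dimension in the Learning of Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of vector field observations needed to learn a high-dimensional Hamiltonian system is determined up to a logarithmic factor in the exponent. The states are Gaussian in $\mathbb R^{2d}$, and the field is only assumed to have a square-integrable Jacobian whose rank at each point is at most $r$. Without Hamiltonian structure, accuracy $\varepsilon$ requires $d^{c/\varepsilon^2}$ observations, even for $r=1$. With it, $(r/\varepsilon)^{C\varepsilon^{-2}\log(1/\varepsilon)}$ noiseless observations suffice in every dimension, and $r^{c/\varepsilon^2}$ are necessary for large $r$. Noise multiplies both Hamiltonian bounds by one plus its total variance. The upper bound is attained by a structure-preserving kernel estimator whose kernel is learned from the data, and no fixed kernel attains it. The proof rests on a quantization theorem for maps with low-rank Jacobian and on a dimension-free approximation of the Hamiltonian by trigonometric sums. The coordinate-free families of smooth Hamiltonians that can be learned uniformly in the dimension are also characterized.

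**Contents.** 1 Introduction · 2 Gaussian analysis and low-rank Hessians · 3 Structure-preserving regression with a learned kernel · 4 Error analysis and sample complexity · 5 Examples · 6 Conclusion · A Auxiliary results · B Detailed proofs · Glossary of symbols · References

## 1 Introduction

A Hamiltonian system with $d$ degrees of freedom is specified by a single function $H:\mathbb R^{2d}\to\mathbb R$ through **Hamilton's equations**
$$\dot z=X_H(z):=J\nabla H(z),\tag{1.1}$$
where $z=(q,p)$ and $J$ is the canonical symplectic matrix. An unknown $H$ is commonly fitted with a model that is Hamiltonian by construction, such as a neural network [4] or an element of a reproducing kernel Hilbert space (RKHS) [1, 2, 3]. One reason is that such models behave well over long times [5, 6]. Another is the expectation that structure saves data. This raises a basic question: *how many fewer observations does it take to learn a vector field when it is Hamiltonian?*

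A parameter count suggests a modest answer. One unknown function replaces $2d$ of them, which saves a factor of at most $2d$, while the cost of learning even one function of $2d$ variables grows like a high power of $d$. The error analysis of Hu, Ortega and Yin [1] does not decide the matter, because the dimension also enters it through the RKHS norm of $H$ and through a source condition.

*This paper shows that the saving can exceed any fixed power of $d$, and gives nearly matching bounds on the cost that remains.* The relevant parameter is the rank of the Jacobian. For a general field, a rank bound restricts the values that the field takes, but hardly restricts its dependence on the state: $f(z)e_1$ has a Jacobian of rank at most one for every $f$. For a Hamiltonian field, the symmetry of the derivatives of $H$ ties these two aspects together, and the rank takes over the role of the dimension.

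**Setting and summary of the main results.** As in [1], the data are $N$ independent pairs
$$Z^{(i)}\sim\mu,\qquad X^{(i)}=X(Z^{(i)})+\xi^{(i)},\qquad i=1,\dots,N.\tag{1.2}$$
The noise $\xi^{(i)}\sim\mathcal N(0,\sigma^2I_{2d})$ is independent of the states, and $0\le\sigma\le1$ is known. Unless stated otherwise, $\mu$ is the standard Gaussian measure $\gamma$, which is the Gibbs measure of $\frac12|z|^2$.

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $|\cdot|_{\rm tr}$ for the trace norm, and $\|\cdot\|$ for the $L^2(\gamma)$ norm. The letters $c,C$ denote positive absolute constants. Let $\mathcal W_d$ be the set of weakly differentiable vector fields on $\mathbb R^{2d}$ with $\|X\|\le1$ and $\|DX\|\le1$, and set
$$\mathcal X_{d,r}=\{X\in\mathcal W_d:\operatorname{rank}DX\le r\text{ a.e.}\},\qquad \mathcal H_{d,r}=\{X\in\mathcal X_{d,r}:X\text{ is Hamiltonian}\}.$$
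The kernel and the range of $DX(z)$ may vary with $z$. The **sample complexity** $\mathsf N_\varepsilon(\mathcal C)$ of a class $\mathcal C$ is the least $N$ for which some estimator $\widehat X$, of any kind, satisfies $\mathbb E\|\widehat X-X\|^2\le\varepsilon^2$ for all $X\in\mathcal C$.

1. In Section 2 we prove that a map whose Jacobian has approximate rank $r$ takes its values near $e^{O(r)}$ lines, at any fixed accuracy and in any dimension (Theorem 2.1). If the map is a gradient, its potential has sparse Hermite tensors (Theorem 2.2). It follows that the part of $H$ of degree at most $k$ is $\varepsilon$-close to a trigonometric sum with coefficients of total size $(rk/\varepsilon)^{Ck\log k}$ (Theorem 2.3).

2. In Section 3 we define the estimator. It is the structure-preserving kernel estimator of [1], with a translation-invariant kernel selected by a convex program.

3. In Section 4 we prove the main result, Theorem 4.5. For $\varepsilon\le1/10$ and $\varepsilon^{-4}\le r\le2d$, it gives
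$$c\,\frac{\log r}{\varepsilon^2}\ \le\ \log\frac{\mathsf N_\varepsilon(\mathcal H_{d,r})}{1+2d\sigma^2}\ \le\ C\,\frac{\log r}{\varepsilon^2}\,\log\frac1\varepsilon,\tag{1.3}$$
whereas
$$\log\mathsf N_\varepsilon(\mathcal X_{d,1})\ \ge\ c\,\frac{\log d}{\varepsilon^2}.\tag{1.4}$$
The bound (1.4) also holds for divergence-free fields, and for fixed-kernel estimators on $\mathcal H_{d,1}$. The upper bound needs only approximate low rank, and it becomes polynomial in $r/\varepsilon$ for polynomial Hamiltonians of fixed degree. Theorem 4.6 shows that, for coordinate-free families, approximate low rank is also necessary for learning uniformly in $d$.

4. In Section 5 we apply the results to system–bath models and to adiabatic energy surfaces.

**Relation to earlier work.** The kernel analyses [1, 2, 3] fix the kernel in advance and do not compare Hamiltonian with general fields. The linear case of our phenomenon is known. A symmetric low-rank matrix is recovered from a few random matrix–vector products [7], while a general one also requires its adjoint [8].

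Active subspace methods [9] and linear junta testers [10] use observed gradients to reduce the number of variables, and so does the first stage of our estimator. Junta theorems under the Gaussian measure are known for norms [11]. A reduction of this kind does not by itself give (1.3). Hamiltonians in $\mathcal H_{d,r}$ may depend essentially on $r^{c/\varepsilon^2}$ linear coordinates (Section 5.1), and generic regression in that many variables costs $r^{c/\varepsilon^4}$ observations.

A similar gap occurs for Boolean functions. Friedgut's theorem [12] concentrates a function of total influence $k$ on $e^{O(k^2)}$ characters. Kelman, Kindler, Lifshitz, Minzer and Safra [13], building on Bourgain and Kalai [14], improved this to $e^{O(k\log k)}$. Theorem 2.2 borrows their idea of lowering the degree by restrictions before applying hypercontractivity. Here there is no preferred basis, and Lemma A.3 replaces the mixed-norm inequalities of Littlewood and Blei [15].

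Theorem 2.1 is a dimension-free relative of Yomdin's quantitative Sard theorem [16]. Its conclusion is a low-complexity property of the kind that Eldan [17] takes as a hypothesis. Its proof uses Blachman's two expressions for a score [18], a logarithmic Sobolev bound on mutual information as in [19], and an inequality of Haussler and Opper [20].

Finally, regression with trigonometric sums and learned kernels goes back to Barron [21], Micchelli and Pontil [22], and Bach [23]. Approximability by such sums is the hypothesis of Barron's theory. Here it is deduced from a pointwise condition on the Hessian.

## 2 Gaussian analysis and low-rank Hessians

This section recalls some Gaussian tools and states the three structural results on which the error analysis rests. They are proved in Appendix B.

### 2.1 Hermite expansions: preliminaries

The facts in this subsection are standard [24, 25]. Let $\chi_j$ be the Hermite polynomial of degree $j$, normalized in $L^2$ of the standard Gaussian. Let $\boldsymbol\chi_j(z)$ be the symmetric $j$-tensor with $\langle v^{\otimes j},\boldsymbol\chi_j(z)\rangle=\chi_j(\langle v,z\rangle)$ for all unit vectors $v$. Each $f\in L^2(\gamma)$ is an orthogonal sum of terms $f_j=\langle S_j,\boldsymbol\chi_j\rangle$, where the **Hermite tensors** $S_j$ are symmetric and $|S_j|=\|f_j\|$. Vector-valued functions are expanded componentwise.

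We write $f^{\le k}=\sum_{j\le k}f_j$ and $f^{>k}=f-f^{\le k}$, so that $\nabla H^{\le k}=(\nabla H)^{\le k-1}$. Let $z,g$ be independent with law $\gamma$, let $x=\rho z+\sqrt{1-\rho^2}\,g$, and let $T_\rho f(z)=\mathbb E_gf(x)$. Then
$$\|Df\|^2=\sum_jj\|f_j\|^2,\qquad T_\rho f=\sum_j\rho^jf_j,\qquad\mathbb E|f(x)-f(z)|^2=2\sum_j(1-\rho^j)\|f_j\|^2.\tag{2.1}$$
In particular, $\|\nabla H^{>k}\|^2\le1/k$ whenever $X_H\in\mathcal W_d$.

**Hypercontractivity** states that a polynomial $f$ of degree at most $l$ satisfies
$$\|f\|_{L^s(\gamma)}\le(s-1)^{l/2}\|f\|,\qquad s\ge2.\tag{2.2}$$
The **logarithmic Sobolev inequality** states that a smooth positive probability density $\phi$ with respect to $\gamma$ satisfies
$$\int\phi\log\phi\,d\gamma\le\tfrac12\int|\nabla\log\phi|^2\phi\,d\gamma.\tag{2.3}$$

For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$, and let $\mathbb E_V$ be conditional expectation under $\gamma$ given $P_Vz$. In a Hermite basis adapted to $V\oplus V^\perp$, the operator $\mathbb E_V$ deletes the terms that involve $V^\perp$. It therefore contracts $\|\nabla\cdot\|$, and
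$$\|\nabla(f-\mathbb E_Vf)\|^2\le k\,\|P_{V^\perp}\nabla f\|^2\qquad\text{if }\deg f\le k.\tag{2.4}$$

### 2.2 The values of a map with low-rank Jacobian

Let $s_1\ge s_2\ge\cdots$ denote singular values. The **rank defect** of a map $F$ is
$$\tau_r(F)=\Big(\int\sum_{i>r}s_i(DF)^2\,d\gamma\Big)^{1/2}.$$
It is the $L^2(\gamma)$ norm of the distance from $DF(z)$ to the matrices of rank at most $r$. Since $J$ is orthogonal, $\tau_r(X_H)=\tau_r(\nabla H)$.

**Theorem 2.1 (Dimension-free quantization).** *Let $F\in\mathcal W_d$, $r\ge1$ and $\tau_r(F)<\delta\le1/2$. There are a set $\mathcal U$ of unit vectors and a measurable map $u:\mathbb R^{2d}\to\mathcal U$ such that*
$$\log\#\mathcal U\le4r\delta^{-7},\qquad\|F-\langle F,u\rangle u\|\le13\sqrt\delta .$$

### 2.3 Sparse approximation of the Hamiltonian

Theorem 2.1 holds for any vector field. The next result holds only for gradients. We identify $\mathbf u=(u_1,\dots,u_k)\in\mathcal U^k$ with the unit tensor $u_1\otimes\cdots\otimes u_k$.

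**Theorem 2.2 (Sparsity of the Hermite tensors).** *Let $F=\nabla H$ with $\|F\|\le1$. Let $\mathcal U$ be a set of at most $e^R$ unit vectors, with $R\ge2$. Suppose that $\|F-\langle F,u\rangle u\|\le\eta$ for some $\eta\in(0,1]$ and some measurable $\mathcal U$-valued map $u$. Then, for each $k\ge1$, the Hermite tensor $S_k$ of $H$ admits coefficients $c_{\mathbf u}$ with*
$$\Big|S_k-\sum_{\mathbf u\in\mathcal U^k}c_{\mathbf u}\mathbf u\Big|\le3k\eta,\qquad\sum_{\mathbf u}|c_{\mathbf u}|\le(ekR/\eta)^{k\lceil\log_2k\rceil}.$$

The size of $\mathcal U$ enters only through its logarithm, which is why the exponentially large set in Theorem 2.1 is affordable. For a subspace $V$ and $M>0$, define the convex set of finite sums
$$\mathcal B_M(V)=\Big\{\sum_ia_i\cos(\langle\omega_i,\cdot\rangle+b_i):\ \omega_i\in V,\ |\omega_i|\le1,\ b_i\in\mathbb R,\ \sum_i|a_i|\le M\Big\}.$$

**Theorem 2.3 (Trigonometric approximation).** *Let $X_H\in\mathcal W_d$, $k\ge2$, $r\ge1$ and $0<\varepsilon\le1/2$, and suppose that $\tau_r(X_H)<\varepsilon^2/(80k^2)^2$. Then there is $h\in\mathcal B_M(\mathbb R^{2d})$ with*
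$$\|\nabla(H^{\le k}-h)\|\le\varepsilon,\qquad M=(rk/\varepsilon)^{Ck\log k}.$$

## 3 Structure-preserving regression with a learned kernel

Define the **effective sample size** and two tuning parameters by
$$N_*=\frac N{1+2d\sigma^2},\qquad n=\Big\lceil\frac N{\sqrt{N_*}}\Big\rceil,\qquad M=N_*^{1/10}.$$
We assume $N_*\ge16$, so that $N':=N-n\ge N/2$ and $n/N'\le4N_*^{-1/2}$. Put $Y^{(i)}=J^\top X^{(i)}$, which is a noisy value of $\nabla H(Z^{(i)})$.

The first $n$ observations determine the subspace $V=\operatorname{span}\{Y^{(1)},\dots,Y^{(n)}\}$. The remaining ones define the **learned-kernel estimator**
$$\widehat h\in\operatorname*{arg\,min}_{h\in\mathcal B_M(V)}\widehat R(h),\qquad\widehat R(h)=\frac1{N'}\sum_{i>n}|X_h(Z^{(i)})-X^{(i)}|^2.\tag{3.1}$$
Any measurable choice of minimizer is allowed. The estimator does not use $r$, $\varepsilon$, $\mu$ or the smoothness of $H$.

To explain the name, associate with each finitely supported probability measure $\nu$ on the unit ball of $V$ the Mercer kernel $K_\nu(z,z')=\int\cos\langle\omega,z-z'\rangle\,d\nu(\omega)$.

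**Proposition 3.1 (Kernel representation).** *The set $\mathcal B_M(V)$ is the union over $\nu$ of the balls of radius $M$ in the RKHSs of the kernels $K_\nu$. The convex problem (3.1) has a minimizer of the form*
$$\widehat h=\sum_{i>n}\langle\widehat c_i,\nabla_1K_\nu(Z^{(i)},\cdot)\rangle,\qquad\widehat c=(\mathbf K+\lambda N'I)^+\,(Y^{(i)})_{i>n},$$
*for some $\nu$ and some $\lambda\ge0$. Here $\mathbf K=(\nabla_{1,2}K_\nu(Z^{(i)},Z^{(j)}))_{i,j>n}$ is the differential Gram matrix and $+$ denotes the pseudoinverse.*

*Proof.* Let $\nu=\sum\nu_i\delta_{\omega_i}$. The squared RKHS norm of $h$ is the minimum of $\sum a_i^2/\nu_i$ over the representations $h=\sum a_i\cos(\langle\omega_i,\cdot\rangle+b_i)$. Now $(\sum|a_i|)^2\le\sum a_i^2/\nu_i$, with equality when $\nu_i\propto|a_i|$. This proves the first claim.

The vectors $(\nabla h(Z^{(i)}))_{i>n}$, for $h\in\mathcal B_M(V)$, form the convex hull of a compact subset of a Euclidean space, so a minimizer exists. It minimizes $\widehat R$ on one of the RKHS balls. By the Lagrange multiplier rule, it minimizes $\widehat R(h)+\lambda\|h\|_{K_\nu}^2$ for some $\lambda\ge0$. If $\lambda>0$, the formula is the Differential Representer Theorem of [1]. If $\lambda=0$, we pass to the least-squares solution of minimal norm, which the pseudoinverse gives. ∎

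## 4 Error analysis and sample complexity

### 4.1 Approximation and estimation errors

In this subsection $\mu$ is any probability measure with $\kappa^{-1}\le d\mu/d\gamma\le\kappa$. Put $F=\nabla H$ and $\mathcal E(h)=\|X_h-X_H\|^2_{L^2(\mu)}$. We split the error as
$$\mathcal E(\widehat h)=\underbrace{\mathcal E(\widehat h)-\inf_{\mathcal B_M(V)}\mathcal E}_{\text{estimation error}}+\underbrace{\inf_{\mathcal B_M(V)}\mathcal E}_{\text{approximation error}}.$$
Fix $k\ge2$, $r\ge1$ and $0<\varepsilon\le1/2$. We assume, with a sufficiently large absolute constant $C$, that
$$X_H\in\mathcal W_d,\qquad\tau_r(X_H)\le10^{-6}\varepsilon^2k^{-5},\qquad N_*\ge(\kappa rk/\varepsilon)^{Ck\log k}.\tag{4.1}$$

**Proposition 4.1 (Approximation error).** *Under (4.1), $\ \mathbb E\inf_{\mathcal B_M(V)}\mathcal E\le\kappa\,(\varepsilon^2/2+3\|\nabla H^{>k}\|^2)$.*

*Proof.* Apply Theorem 2.3 with accuracy $\varepsilon_1=\varepsilon/(10\sqrt k)$. It gives $h\in\mathcal B_{M_1}(\mathbb R^{2d})$ with $\|\nabla(H^{\le k}-h)\|\le\varepsilon_1$, and $M_1\le M$ by (4.1).

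We first show that $V$ almost contains the values of $\nabla H^{\le k}$. Sample $m=\lceil M_1^2/\varepsilon_1^2\rceil$ terms of $h$ independently, with probabilities proportional to $|a_i|$ (Maurey's argument; see [21]). This gives an $m$-term sum whose gradient is within $\varepsilon_1$ of $\nabla h$ and takes values in a subspace of dimension at most $m$. Hence the singular value decomposition $\nabla H^{\le k}=\sum_l\psi_lv_l$ satisfies $\sum_{l>m}|v_l|^2\le4\varepsilon_1^2$. Here the $\psi_l$ are orthonormal polynomials of degree less than $k$, and $v_l=\int F\psi_l\,d\gamma$.

Let $\widetilde\psi_l=\psi_l\mathbf 1\{\psi_l^2\le N_*^{1/4}\}$ and consider the vector
$$\widehat v_l=\frac1n\sum_{i\le n}Y^{(i)}\,\widetilde\psi_l(Z^{(i)})\,\frac{d\gamma}{d\mu}(Z^{(i)})\in V.$$
By (2.2), its squared bias as an estimator of $v_l$ is at most $\|\psi_l-\widetilde\psi_l\|^2\le9^kN_*^{-1/4}$. Its variance is at most $\kappa N_*^{1/4}(1+2d\sigma^2)/n\le\kappa N_*^{-1/4}$. Therefore, by (4.1),
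$$\mathbb E\|P_{V^\perp}\nabla H^{\le k}\|^2\le4\varepsilon_1^2+m(9^k+\kappa)N_*^{-1/4}\le5\varepsilon_1^2.$$

Since $\mathbb E_V\cos(\langle\omega,\cdot\rangle+b)=e^{-|P_{V^\perp}\omega|^2/2}\cos(\langle P_V\omega,\cdot\rangle+b)$, we have $\mathbb E_Vh\in\mathcal B_M(V)$. Write
$$H-\mathbb E_Vh=H^{>k}+(H^{\le k}-\mathbb E_VH^{\le k})+\mathbb E_V(H^{\le k}-h).$$
By (2.4), $\mathbb E\|\nabla(H-\mathbb E_Vh)\|^2\le3(\|\nabla H^{>k}\|^2+5k\varepsilon_1^2+\varepsilon_1^2)$. Multiplying by $\kappa$ proves the claim. ∎

**Proposition 4.2 (Estimation error).** *If $X_H\in\mathcal W_d$, the expected estimation error is at most $C\sqrt\kappa\,N_*^{-1/20}$.*

The proof is in Appendix B.4. Adding the two bounds gives the following result.

**Theorem 4.3 (Total error).** *Under (4.1), the learned-kernel estimator satisfies*
$$\mathbb E\|X_{\widehat h}-X_H\|^2_{L^2(\mu)}\le\kappa\big(\varepsilon^2+3\|\nabla H^{>k}\|^2\big)\le\kappa\big(\varepsilon^2+3/k\big).$$

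### 4.2 Lower bounds and the main theorem

We return to $\mu=\gamma$. A superscript $(k)$ restricts a class to polynomial fields of degree at most $k-1$, that is, to Hamiltonians of degree at most $k$. We also consider a class with no rank restriction,
$$\mathcal T_d=\Big\{X_H\in\mathcal W_d:\int|\nabla^2H|_{\rm tr}^2\,d\gamma\le1\Big\}.$$
A **fixed-kernel estimator** is one whose output lies in a linear space of dimension at most $2dN$ that depends only on the states $Z^{(i)}$. The estimator of [1] is of this type, for any prescribed kernel and any choice of regularization.

**Theorem 4.4 (Lower bounds).** *Let $k\ge2$ and $\varepsilon^2<1/(2k)$.*

**(i)** *If $2\le r\le2d$ and $m=\lfloor r/2\rfloor$, then $\mathsf N_\varepsilon(\mathcal H^{(k)}_{d,r})\ge\frac1{12}(1+2d\sigma^2)\binom{m+k-1}{k-1}$.*

**(ii)** *$\mathsf N_\varepsilon(\mathcal X^{(k)}_{d,1})\ge\frac12\binom{2d+k-2}{k-1}$, even if the field is known to be divergence-free.*

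**(iii)** *A fixed-kernel estimator with mean square error at most $\varepsilon^2$ on $\mathcal H^{(k)}_{d,1}$ needs $N\ge(2d/k)^k/(8d)$.*

**(iv)** *$\mathsf N_\varepsilon(\mathcal T_d)\ge\min\{d/4,\ e^{c/\varepsilon^2}/8\}$.*

The proof is in Appendix B.5. We can now state the main result.

**Theorem 4.5 (Sample complexity of Hamiltonian systems).** *Let $0<\varepsilon\le1/10$. For all $d\ge1$, $r\ge1$ and $k\ge2$,*
$$\begin{aligned}\mathsf N_\varepsilon(\mathcal H_{d,r})&\le(1+2d\sigma^2)\,(r/\varepsilon)^{C\varepsilon^{-2}\log(1/\varepsilon)},\\ \mathsf N_\varepsilon(\mathcal H^{(k)}_{d,r})&\le(1+2d\sigma^2)\,(rk/\varepsilon)^{Ck\log k},\\ \mathsf N_\varepsilon(\mathcal T_d)&\le(1+2d\sigma^2)\exp\big(C\varepsilon^{-2}\log^2(1/\varepsilon)\big),\end{aligned}$$
*and the estimator (3.1) attains all three bounds. If $\varepsilon^{-4}\le r\le2d$, then*
$$\mathsf N_\varepsilon(\mathcal H_{d,r})\ge(1+2d\sigma^2)\,r^{c/\varepsilon^2},\qquad\mathsf N_\varepsilon(\mathcal X_{d,1})\ge d^{c/\varepsilon^2},$$
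*and every fixed-kernel estimator needs $d^{c/\varepsilon^2}$ observations on $\mathcal H_{d,1}$.*

*Proof.* The second upper bound is Theorem 4.3 with $\tau_r=0$ and $H^{>k}=0$. For the other two, apply that theorem with accuracy $\varepsilon/2$ and $k=\lceil4/\varepsilon^2\rceil$. On $\mathcal H_{d,r}$ the rank defect vanishes. On $\mathcal T_d$, the inequality
$$\sum_{i>r}s_i(B)^2\le s_r(B)\,|B|_{\rm tr}\le|B|^2_{\rm tr}/r\tag{4.2}$$
gives $\tau_r\le r^{-1/2}$, so the rank condition in (4.1) holds for some $r\le\varepsilon^{-C}$.

For the lower bounds, take $k=\lfloor1/(3\varepsilon^2)\rfloor\ge33$ in Theorem 4.4. Use $\binom{a+k-1}{k-1}\ge(a/k)^{k-1}$, together with $m/k\ge\sqrt r$ and $(2d-1)/k\ge\sqrt d$. ∎

### 4.3 Necessity of low rank, and prediction of flows

Identify $\mathbb R^{2d}$ with $\mathbb C^d$, so that the unitary group $U(d)$ consists of the orthogonal symplectic maps. Call a family $(\mathcal F_d)_{d\ge1}$ of sets of Hamiltonians **coordinate-free** if it is closed under unitary changes of variables and under adding degrees of freedom on which $H$ does not depend.

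**Theorem 4.6 (Characterization of dimension-free learnability).** *Let $\sigma=0$. Let $(\mathcal F_d)$ be coordinate-free, and suppose that its members satisfy $\|\nabla^iH\|\le1$ for $i=1,2,3$. The following are equivalent:*

**(i)** *$\sup_d\mathsf N_\varepsilon(\{X_H:H\in\mathcal F_d\})<\infty$ for every $\varepsilon>0$.*

**(ii)** *$\tau_r(X_H)\to0$ as $r\to\infty$, uniformly in $d$ and $H\in\mathcal F_d$.*

**(iii)** *The mean square error of (3.1) tends to zero as $N\to\infty$, uniformly in $d$ and $H\in\mathcal F_d$.*

The proof is in Appendix B.6. We close this section by passing from vector fields to trajectories.

Suppose that the full Hamiltonian is $\frac12|z|^2+H$, where $|H|\le1$ and $\nabla H$ is $L$-Lipschitz. Its Gibbs measure $\mu\propto e^{-H}\gamma$ is admissible in Theorem 4.3, with $\kappa=e^2$. Subtract the known part $Jz$ from the observations and compute $\widehat h$. Let $\nabla\widetilde h$ be the $L^2(\gamma)$ projection of $\nabla\widehat h$ onto the closed convex set of $L$-Lipschitz gradients.

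**Proposition 4.7 (Dimension-free flow error).** *The flows $\Phi$ of $\frac12|z|^2+H$ and $\widetilde\Phi$ of $\frac12|z|^2+\widetilde h$ satisfy*
$$\int\max_{0\le t\le T}|\Phi_t-\widetilde\Phi_t|^2\,d\mu\le e^4\,T^2e^{2LT}\,\mathcal E(\widehat h).$$

*Proof.* Let $\Delta_t=\Phi_t-\widetilde\Phi_t$. Since $\langle\Delta_t,J\Delta_t\rangle=0$, we have $\frac d{dt}|\Delta_t|\le L|\Delta_t|+|\nabla(H-\widetilde h)(\Phi_t)|$. By Grönwall's inequality and the invariance of $\mu$ under $\Phi$, the left side of the claim is at most $T^2e^{2LT}\mathcal E(\widetilde h)$. The projection does not increase the $L^2(\gamma)$ distance to $\nabla H$, so $\mathcal E(\widetilde h)\le\kappa^2\mathcal E(\widehat h)$. ∎

## 5 Examples

In both examples, $H$ is the unknown part of the energy, and a known harmonic part has been subtracted.

### 5.1 A small system coupled to a harmonic bath

Split the phase space orthogonally as $z=(y,y')\in\mathbb R^m\times\mathbb R^{2d-m}$ and let
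$$H=g(y)+\langle y',f(y)\rangle.\tag{5.1}$$
This is the form of the system–bath models with nonlinear coupling of Zwanzig [26]. The Hessian vanishes outside $m$ rows and $m$ columns, so its rank is at most $2m$. After normalization, Theorem 4.5 applies to a bath of any size, without knowledge of the splitting.

Like the forms with vanishing Hessian of Gordan and Noether [27], these Hamiltonians need not reduce to a few variables. Suppose that $\ell:=2d-m\le\binom{m+k-2}{k-1}$. Take $g=0$ and $f=(\psi_1,\dots,\psi_\ell)/(k\sqrt\ell)$, where the $\psi_i$ are orthonormal Hermite polynomials in $y$ of degree $k-1$. Then $X_H\in\mathcal H_{d,2m}$ and $\|X_H\|^2=1/k$.

Any subspace $V$ of dimension at most $\ell/2$ lies in some $\mathbb R^m\oplus V'$ with $\dim V'\le\ell/2$. Conditioning on the latter keeps a fraction $\dim V'/\ell$ of $\|X_H\|^2$. Hence every function $h$ of $P_Vz$ has $\|X_H-X_h\|^2\ge1/(2k)$. With $k\asymp\varepsilon^{-2}$ and $r=2m\ge\varepsilon^{-4}$, as many as $r^{c/\varepsilon^2}$ linear coordinates can thus be needed.

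### 5.2 Adiabatic energy surfaces

Let $A_0,\dots,A_d$ be Hermitian matrices of any size with $\sum_{i\ge1}A_i^2\le I$. The free energy of a quantum system coupled linearly to $d$ classical modes is
$$H(q)=-\log\operatorname{Tr}\exp\Big(-A_0-\sum_iq_iA_i\Big).$$
Let $\varrho$ be the corresponding Gibbs state. Then $\partial_iH=\operatorname{Tr}\varrho A_i$, the function $H$ is concave, and $-\partial_i^2H\le\operatorname{Tr}\varrho A_i^2$. It follows that $|\nabla H|\le1$ and $|\nabla^2H|_{\rm tr}\le1$. Thus $X_H\in\mathcal T_d$ for any number of modes and of quantum states, although the Hessian may have rank $d$.

## 6 Conclusion

For fields with low-rank Jacobian, Hamiltonian structure changes the logarithm of the noiseless sample complexity from at least $c\,\varepsilon^{-2}\log d$ to roughly $\varepsilon^{-2}\log r$. Volume preservation does not have this effect, and a structure-preserving kernel method benefits from it only if the kernel is learned. The upper bounds use only that $J^\top X$ is a gradient, so they also hold for gradient systems.

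Three questions remain open. First, the bounds in (1.3) differ by a factor $\log(1/\varepsilon)$, which comes from the depth of the recursion in Theorem 2.2. Second, the sampling measure must be comparable to a Gaussian, which excludes Gibbs measures with extensive anharmonic energy. Third, the results are statistical: the problem (3.1) is convex but infinite-dimensional, and no efficient algorithm for it is claimed.

## Appendix A. Auxiliary results

**Lemma A.1.** *If $P$ is an orthogonal projection of rank at most $m$, then $\int|Pz|^2|f|^2\,d\gamma\le2m\|f\|^2+4\|Df\|^2$.*

*Proof.* By density and Fatou's lemma, we may take $f$ smooth and compactly supported. Call the integral $A$. Gaussian integration by parts gives
$$A\le m\|f\|^2+2\int\langle f,Df\,Pz\rangle\,d\gamma\le m\|f\|^2+A/2+2\|Df\|^2.\qquad∎$$

**Lemma A.2 (Haussler and Opper [20]).** *Let $x\sim\nu$ and $Y=G(x)+W$, where $G$ is bounded and $W$ is an independent standard Gaussian vector. Put $b(x)=\int e^{-|G(x)-G(x')|^2/8}\,d\nu(x')$. Then $\int\log(1/b)\,d\nu$ is at most the mutual information $I(x;Y)$.*

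*Proof.* Let $p_x$ be the density of $Y$ given $x$, and put $\bar p=\int p_x\,d\nu$ and $s=\int\sqrt{p_x}\,d\nu$. Then $b(x)=\int\sqrt{p_x}\,s\,dy$. The two random variables
$$\frac{s(Y)}{b(x)\sqrt{p_x(Y)}}\qquad\text{and}\qquad\frac{\bar p(Y)}{s(Y)\sqrt{p_x(Y)}}$$
have mean one, so their logarithms have nonpositive means. These two means add up to $\int\log(1/b)\,d\nu-I(x;Y)$. ∎

**Lemma A.3 (Two-sided sparsification).** *Let $E,E'$ be Euclidean spaces, and let $u$ and $v$ range over finite families of unit vectors in $E$ and $E'$. Let*
$$S\in E\otimes E',\qquad S'=\sum_uu\otimes a_u,\qquad S''=\sum_vb_v\otimes v.$$
*For all $t_1,t_2>0$ there are coefficients $c_{uv}$, depending measurably on $S$, $(a_u)$ and $(b_v)$, with $\sum|c_{uv}|\le|S|/(t_1t_2)$ and*
$$\Big|S-\sum c_{uv}\,u\otimes v\Big|\le|S-S'|+|S-S''|+t_1\sum|a_u|+t_2\sum|b_v|.$$

*Proof.* Let $A=\sum|a_u|$ and $B=\sum|b_v|$. If $AB=0$, take $c=0$. Otherwise put $\pi_u=|a_u|/A$ and define a linear map by $L_1e_u=\sqrt{\pi_u}\,u$. Then $S'$ is the image under $L_1\otimes I$ of $\sum_{\pi_u>0}e_u\otimes a_u/\sqrt{\pi_u}$, a tensor of norm $A$.

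Let $Q_1$ be the orthogonal projection onto the left singular vectors of $L_1$ with singular value at least $t_1$. The operator $(I-Q_1)L_1$ has norm at most $t_1$, so
$$|S-(Q_1\otimes I)S|\le|S-S'|+t_1A.$$
Moreover $Q_1=L_1N_1$, where $N_1=L_1^+Q_1$ has operator norm at most $1/t_1$.

Define $\pi'_v,L_2,Q_2,N_2$ from $S''$ in the same way. By the triangle inequality, $(Q_1\otimes Q_2)S$ satisfies the required error bound. It equals $\sum\sqrt{\pi_u\pi'_v}\,C_{uv}\,u\otimes v$, where $(C_{uv})=(N_1\otimes N_2)S$. By Cauchy–Schwarz, $\sum\sqrt{\pi_u\pi_v'}\,|C_{uv}|\le|S|/(t_1t_2)$. All the operations used are Borel measurable. ∎

**Lemma A.4.** *For integers $1\le j\le k\le n$ there is $\phi_j\in\mathcal B_M(\mathbb R)$, with $M=(12nk^2)^k$, such that $\|\phi_j'-\chi_j'\|\le k^{k+2}4^{-n}$.*

*Proof.* Write $(1-s)^{-1/2}=\sum_i\alpha_is^i$. The coefficients $\alpha_i$ are positive and decreasing. With $L=6nk$, consider the truncated arcsine series
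$$\psi(t)=L\sum_{i<n}\frac{\alpha_i}{2i+1}\sin^{2i+1}(t/L).$$
Its frequencies are at most $2n/L$, and its Fourier coefficients have absolute sum at most $\pi L/2\le2L$.

With $\theta=t/L$ we have $\psi'=\cos\theta\sum_{i<n}\alpha_i\sin^{2i}\theta$, so $|\psi'|\le1$. If $|\theta|<\pi/2$, then $0\le1-\psi'\le\sin^{2n}\theta$. Otherwise $|1-\psi'|\le2\le\theta^{2n}$. Thus $|\psi(t)|\le|t|$ and $|\psi(t)-t|\le|t|\theta^{2n}$ for all $t$, and
$$|(\psi^i)'-(t^i)'|\le i^2|t|^{i-1+2n}L^{-2n},\qquad1\le i\le k.$$
Since $\|t^s\|^2=(2s-1)!!\le s^s$ and $i-1+2n\le3n$, the right side has norm at most $k^24^{-n}$. The coefficients of $\chi_j$ have absolute sum at most $j!\le k^k$. Hence $\phi_j=\chi_j\circ\psi$ has the stated properties. ∎

## Appendix B. Detailed proofs

### B.1 Proof of Theorem 2.1

We observe a normalized version of $F$ through a Gaussian channel with gain $\alpha$. The key point is that the transmitted information is only a small multiple of $\alpha^2$, which forces small balls in the range to have substantial probability.

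Truncating the Hermite expansion at a high degree changes $F$ and $\tau_r(F)$ arbitrarily little and keeps $F$ in $\mathcal W_d$. The final estimate below is strict, so we may assume that $F$ is a polynomial.

**Step 1: Smoothing.** Put $a=1-\delta^2$, $f=T_aF$ and $m=\lceil r/\delta^2\rceil$. By (2.1), $f\in\mathcal W_d$ and $\|F-f\|\le\delta$.

Write $DF=B+E$, where $B$ is a best approximation of rank at most $r$ at each point. Then $|B|_{\rm tr}\le\sqrt r\,|DF|$ and $\|E\|\le\delta$. Since $Df=aT_aB+aT_aE$, Jensen's inequality and (4.2) give
$$\tau_m(f)\le\sqrt{r/m}+\delta\le2\delta.$$

Let $\rho=1-\delta^4$ and $s=\sqrt{1-\rho^2}\ge\delta^2$. Put $x=\rho z+sg$, where $z,g$ are independent with law $\gamma$. By (2.1),
$$\mathbb E|f(x)-f(z)|^2\le2\delta^4,\qquad\mathbb E|Df(x)-Df(z)|^2\le2\delta^4\sup_jja^j\le\delta^2.$$
Let $A(z)$ be a measurably chosen orthogonal projection onto the $m$ leading right singular vectors of $Df(z)$, with $A=I$ if $m\ge2d$. The triangle inequality gives
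$$\mathbb E|Df(x)(I-A(z))|^2\le9\delta^2.\tag{B.1}$$

**Step 2: The channel.** Put $w=1+|f|^2$, $\bar w=\int w\,d\gamma\in[1,2]$ and $G=f/\sqrt w$. The map $G$ is a coordinate projection of the unit vector $(1,f)/|(1,f)|$. Therefore $|G|\le1$ and, for every vector $v$,
$$|DG\,v|\le\frac{|Df\,v|}{\sqrt w},\qquad|G(x)-G(z)|\le\frac{2|f(x)-f(z)|}{\sqrt{w(x)}}.\tag{B.2}$$
Also $|\nabla\sqrt w|\le|Df|$.

Let $W$ be a further independent standard Gaussian vector, and set
$$Y=\alpha G(x)+W,\qquad\alpha^2=m\delta^{-6}.$$
Let $\mathbb Q$ be the law of $(z,g,W)$ reweighted by $w(x)/\bar w$, and let $\nu$ be the law of $x$ under $\mathbb Q$. All mutual informations below refer to $\mathbb Q$.

Let $\varphi$ be the standard Gaussian density, and write $p(\cdot\mid\cdot)$ for conditional densities. Then
$$I(x;Y)=\mathbb E_{\mathbb Q}\log\frac{p(Y\mid x)}{p(Y\mid z)}+I(z;Y).$$
Since relative entropy is nonnegative, replacing $p(Y\mid z)$ by $\varphi(Y-\alpha G(z))$ can only increase the first term. By (B.2), that term is therefore at most
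$$\tfrac12\alpha^2\,\mathbb E_{\mathbb Q}|G(x)-G(z)|^2\le4\alpha^2\delta^4.$$

**Step 3: The score.** The density of $(z,Y)$ with respect to $\gamma\otimes dy$ is
$$\Lambda(z,y)=\bar w^{-1}\,T_\rho\big[w\,\varphi(y-\alpha G)\big](z).$$
The quantity $I(z;Y)$ is at most the mean relative entropy, with respect to $\gamma$, of the law of $z$ given $Y$. Thus (2.3) gives $I(z;Y)\le\frac12\mathbb E_{\mathbb Q}|\nabla_z\log\Lambda|^2$.

We can differentiate $T_\rho$ either directly or by integrating by parts in $g$. This gives two expressions for the score:
$$\nabla_z\log\Lambda(z,Y)=\rho\,\mathbb E_{\mathbb Q}\big[\nabla\log w(x)+\alpha DG(x)^\top W\,\big|\,z,Y\big]=\frac\rho s\,\mathbb E_{\mathbb Q}[g\mid z,Y].$$
Use the first expression on the kernel of $A(z)$. The vector $W$ is centered and independent of $(x,z)$, so (B.1) and (B.2) yield
$$\mathbb E_{\mathbb Q}|(I-A(z))\nabla_z\log\Lambda|^2\le4+9\alpha^2\delta^2.$$
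Use the second expression on the range of $A(z)$. Lemma A.1, applied for fixed $z$ to the function $g\mapsto\sqrt{w(x)}$, yields
$$\mathbb E_{\mathbb Q}|A(z)\nabla_z\log\Lambda|^2\le s^{-2}\,\mathbb E_{\mathbb Q}|A(z)g|^2\le2m\delta^{-4}+4.$$
Since $m\delta^{-4}=\alpha^2\delta^2\ge16$ and $4\delta^2\le1$, these estimates add up to
$$I(x;Y)\le7\alpha^2\delta^2.$$

**Step 4: Covering.** Apply Lemma A.2 to the map $\alpha G$. By Markov's inequality, the set $\mathcal G=\{b\ge e^{-\alpha^2\delta}\}$ satisfies $\nu(\mathcal G^c)\le7\delta$. For $x\in\mathcal G$, the definition of $b$ gives
$$\nu\{x':|G(x')-G(x)|\le4\sqrt\delta\}\ge e^{-\alpha^2\delta}-e^{-2\alpha^2\delta}\ge e^{-2\alpha^2\delta}.$$
Take a maximal subset of $G(\mathcal G)$ whose points are at mutual distance greater than $8\sqrt\delta$. It has at most $e^{2\alpha^2\delta}$ points, and $2\alpha^2\delta\le4r\delta^{-7}$. Every point of $G(\mathcal G)$ lies within $8\sqrt\delta$ of it.

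For each of these points choose a unit vector spanning a line through it, and call the resulting set $\mathcal U$. If $\mathcal G$ is empty, take any single unit vector. Since $f=\sqrt w\,G$,
$$\int\operatorname{dist}(f,\mathbb R\,\mathcal U)^2\,d\gamma=\bar w\int\operatorname{dist}(G,\mathbb R\,\mathcal U)^2\,d\nu\le2(64\delta+7\delta).$$
Hence $\|\operatorname{dist}(F,\mathbb R\,\mathcal U)\|\le\sqrt{142\,\delta}+\delta<13\sqrt\delta$. It remains to let $u(z)$ span a line nearest to $F(z)$. ∎

### B.2 Proof of Theorem 2.2

We interpolate between $\nabla H$ and $S_k$ by tensor-valued functions $\theta_1,\dots,\theta_k$. A sparse approximation of $\theta_j$ is then built from those of two functions of half its order.

**Step 1: Restriction operators.** For $1\le l\le m$, put $t=l/m$ and $\beta_{m,l}(n)=\binom nlt^l(1-t)^{n-l}$, with $0^0=1$. For a scalar- or tensor-valued function $\phi$, define
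$$\mathcal D_{m,l}\phi(y)=\beta_{m,l}(m)^{-1/2}\,\mathbb E_g\big[\phi(\sqrt{1-t}\,y+\sqrt t\,g)\otimes\boldsymbol\chi_l(g)\big].$$
This operator annihilates polynomials of degree less than $l$. For a symmetric $n$-tensor $S$ with $n\ge l$,
$$\mathcal D_{m,l}\langle S,\boldsymbol\chi_n\rangle=\Big(\frac{\beta_{m,l}(n)}{\beta_{m,l}(m)}\Big)^{1/2}\langle S,\boldsymbol\chi_{n-l}\rangle,$$
where the contraction on the right leaves $l$ indices free. For $S=v^{\otimes n}$ this is the addition formula for Hermite polynomials, and such tensors span the symmetric ones.

If $l=m$, the ratio in this formula is $\mathbf 1\{n=m\}$. If $l<m$, it equals
$$\binom nl\binom ml^{-1}(1-l/m)^{n-m}.$$
Passing from $n$ to $n+1$ multiplies it by $\frac{(n+1)(m-l)}{(n+1-l)m}$, so it is largest at $n=m$, where it equals one. Hence *$\mathcal D_{m,l}$ is a contraction in $L^2(\gamma)$*. The same expressions show that $\mathcal D_{m-l,l'}\mathcal D_{m,l}=\mathcal D_{m,l+l'}$ when $l+l'\le m$.

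Put $\theta_j=\mathcal D_{k,j}H$ for $1\le j\le k$. The values of $\theta_j$ are *symmetric* $j$-tensors, and
$$\theta_k=S_k,\qquad\theta_{j+l}=\mathcal D_{k-j,l}\theta_j,\qquad\|\theta_j\|\le\|H-\textstyle\int H\,d\gamma\|\le1.$$

**Step 2: An $\ell^1$ estimate.** Let $j,l\ge1$ with $j+l\le k$. Given functions $c_{\mathbf u}$ indexed by $\mathbf u\in\mathcal U^j$, put $a_{\mathbf u}=\mathcal D_{k-j,l}c_{\mathbf u}$. We claim that
$$\Big\|\sum_{\mathbf u}|a_{\mathbf u}|\Big\|\le\Gamma_l\,\Big\|\sum_{\mathbf u}|c_{\mathbf u}|\Big\|,\qquad\Gamma_l=e\sqrt k\,(kR)^{l/2}.\tag{B.3}$$
Let $m=k-j$. The number $\beta_{m,l}(m)$ is the largest of $m+1$ binomial probabilities, so it is at least $1/k$. Fix $y$, and choose symmetric unit tensors $B_{\mathbf u}$ with $|a_{\mathbf u}(y)|=\langle a_{\mathbf u}(y),B_{\mathbf u}\rangle$. Then
$$\sum_{\mathbf u}|a_{\mathbf u}(y)|\le\sqrt k\;\mathbb E_g\Big[\max_{\mathbf u}|\langle B_{\mathbf u},\boldsymbol\chi_l(g)\rangle|\cdot\sum_{\mathbf u}|c_{\mathbf u}(\sqrt{1-t}\,y+\sqrt t\,g)|\Big].$$
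By (2.2) with $s=kR$, the maximum has $L^2$ norm at most $(\#\mathcal U)^{j/s}s^{l/2}\le e(kR)^{l/2}$. Apply Cauchy–Schwarz in $g$, square, and integrate in $y$. This gives (B.3).

**Step 3: Induction.** Put $M_j=(ekR/\eta)^{j\lceil\log_2j\rceil}$. We show that for each $j\le k$ there are functions $c_{\mathbf u}$, $\mathbf u\in\mathcal U^j$, with
$$\Big\|\theta_j-\sum c_{\mathbf u}\mathbf u\Big\|\le(3j-2)\eta,\qquad\Big\|\sum|c_{\mathbf u}|\Big\|\le M_j.\tag{B.4}$$

For $j=1$, Gaussian integration by parts gives $\theta_1=a\,T_\rho F$, with $\rho=\sqrt{1-1/k}$ and $a=(k\beta_{k,1}(k))^{-1/2}$. Here $a\le1$, because $\beta_{k,1}(k)=(1-1/k)^{k-1}\ge1/k$. The functions $c_v=a\,T_\rho(\langle F,v\rangle\mathbf 1\{u=v\})$, for $v\in\mathcal U$, then satisfy (B.4).

For $j\ge2$, let $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$. Apply the contraction $\mathcal D_{k-j_1,j_2}$ to the approximation of $\theta_{j_1}$. By (B.3),
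$$\Big\|\theta_j-\sum_{\mathbf u\in\mathcal U^{j_1}}\mathbf u\otimes a_{\mathbf u}\Big\|\le(3j_1-2)\eta,\qquad\Big\|\sum|a_{\mathbf u}|\Big\|\le\Gamma_{j_2}M_{j_1}.$$
Now exchange the roles of $j_1$ and $j_2$. Since $\theta_j(y)$ is symmetric, we may move the factor in $\mathcal U^{j_2}$ to the last $j_2$ slots. This is the step that fails for a general vector field. We obtain
$$\Big\|\theta_j-\sum_{\mathbf v\in\mathcal U^{j_2}}b_{\mathbf v}\otimes\mathbf v\Big\|\le(3j_2-2)\eta,\qquad\Big\|\sum|b_{\mathbf v}|\Big\|\le\Gamma_{j_1}M_{j_2}.$$
Apply Lemma A.3 at each $y$, with $t_1=\eta/(\Gamma_{j_2}M_{j_1})$ and $t_2=\eta/(\Gamma_{j_1}M_{j_2})$, and take $L^2(\gamma)$ norms. The error is at most
$$(3j_1-2)\eta+(3j_2-2)\eta+2\eta=(3j-2)\eta.$$
The norm of the sum of the absolute values of the coefficients is at most
$$\frac{\|\theta_j\|}{t_1t_2}\le\frac{e^2k(kR)^{j/2}}{\eta^2}M_{j_1}M_{j_2}\le(ekR/\eta)^jM_{j_1}M_{j_2}\le M_j,$$
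because $\lceil\log_2j_i\rceil\le\lceil\log_2j\rceil-1$. This proves (B.4).

Finally, $\theta_k=S_k$ is constant. Integrating the coefficients in (B.4) against $\gamma$, for $j=k$, proves the theorem. ∎

### B.3 Proof of Theorem 2.3

Apply Theorem 2.1 to $\nabla H$ with $\delta=\varepsilon^2/(80k^2)^2$. Then apply Theorem 2.2 in each degree $1\le j\le k$, with $R=4r\delta^{-7}$ and $\eta=\varepsilon/(6k^2)\ge13\sqrt\delta$. Symmetrizing the approximation of $S_j$ does not increase its error.

With independent uniform signs $s_i$, the polarization identity reads
$$\operatorname{Sym}(u_1\otimes\cdots\otimes u_j)=\frac1{j!}\,\mathbb E\Big[s_1\cdots s_j\Big(\sum_is_iu_i\Big)^{\otimes j}\Big].$$
The right side is a combination of tensors $v^{\otimes j}$, with $|v|=1$, whose coefficients have absolute sum at most $j^j/j!\le e^j$. We obtain a polynomial $h_0=\sum_{j,v}c_{j,v}\,\chi_j(\langle v,\cdot\rangle)$ such that
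$$\|\nabla(H^{\le k}-h_0)\|^2\le\sum_{j\le k}j(3j\eta)^2\le\varepsilon^2/4,\qquad\sum|c_{j,v}|\le M_0:=(rk/\varepsilon)^{Ck\log k}.$$

Let $n\ge k$ be the least integer with $M_0k^{k+2}4^{-n}\le\varepsilon/2$, so that $n\le(rk/\varepsilon)^C$. Replace each $\chi_j$ by the function $\phi_j$ of Lemma A.4. This changes $\nabla h_0$ by at most $\varepsilon/2$ in $L^2(\gamma)$. The result lies in $\mathcal B_M(\mathbb R^{2d})$ with $M=M_0(12nk^2)^k$, which has the required size. ∎

### B.4 Proof of Proposition 4.2

Condition on the first $n$ observations, so that $V$ is fixed and $\dim V\le n$. Let $\mathbb G$ denote the empirical mean over the other $N'$ observations minus the true mean. Define
$$\Delta_1=\sup_{\omega\in V,\,|\omega|\le1}\big|\mathbb G\big[\langle Y,\omega\rangle e^{\mathrm i\langle\omega,Z\rangle}\big]\big|,\qquad\Delta_2=\sup_{\omega\in V,\,|\omega|\le2}\big|\mathbb G\big[e^{\mathrm i\langle\omega,Z\rangle}\big]\big|.$$
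The difference $\widehat R(h)-\widehat R(0)$ is the empirical mean of $|\nabla h|^2-2\langle Y,\nabla h\rangle$, whose true mean is $\mathcal E(h)-\mathcal E(0)$. Write products of sines as differences of cosines. For $h\in\mathcal B_M(V)$, the two means then differ by at most $M^2\Delta_2+2M\Delta_1$. The estimation error is at most twice this quantity.

We bound these suprema by Gaussian symmetrization and the Sudakov–Fernique comparison [28]. Let $\phi$ be the sine or the cosine, fix points $z_i$, and let $\zeta_i$ be independent centered Gaussian vectors with covariances at most $a_i^2I$. On the unit ball of $V$, consider the process
$$\omega\mapsto\sum_i\langle\zeta_i,\omega\rangle\,\phi(\langle\omega,z_i\rangle).$$
It vanishes at $0$, and its increments have variance at most $2\sum_ia_i^2(|\omega-\omega'|^2+\langle\omega-\omega',z_i\rangle^2)$. These are the increment variances of a Gaussian process that is linear in $\omega$. By comparison, the expected supremum of its absolute value is at most
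$$C\Big(\sum_ia_i^2\,(n+|P_Vz_i|^2)\Big)^{1/2}.$$

For the noise part of $\Delta_1$, use this with $\zeta_i=J^\top\xi^{(i)}$ and $a_i=1$. For the signal part, symmetrize with standard Gaussian scalars $g_i$, and use $\zeta_i=g_iF(z_i)$ and $a_i=|F(z_i)|$. Lemma A.1 gives
$$\int(1+|F|^2)(n+|P_Vz|^2)\,d\mu\le9\kappa n,$$
so $\mathbb E\Delta_1\le C\sqrt{\kappa n/N'}$ by Jensen's inequality.

For $\Delta_2$, the symmetrized process is $\sum_ig_i\phi(\langle\omega,z_i\rangle)$. It has variance at most $N'$ at $0$ and increment variances at most $\sum_i\langle\omega-\omega',z_i\rangle^2$, so the same bound follows. The expected estimation error is therefore at most
$$CM^2\sqrt{\kappa n/N'}\le C\sqrt\kappa\,N_*^{1/5-1/4}.\qquad∎$$

### B.5 Proof of Theorem 4.4

Let $\mathcal S$ be an $\ell$-dimensional space of polynomial fields of degree at most $k-1$. By (2.1), its sphere of radius $k^{-1/2}$ lies in $\mathcal W_d$. In each of the following two cases, every estimator has mean square error at least $1/(2k)$ somewhere on this sphere.

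*Case (a): evaluation at any point has rank at most $a$ on $\mathcal S$, and $Na\le\ell/2$.* Draw $X$ uniformly from the sphere. Let $\Pi$ be the orthogonal projection onto the fields in $\mathcal S$ that vanish at all sampled states. Its rank is at least $\ell/2$. Given the states, the reflection $X\mapsto X-2\Pi X$ preserves both the prior and the data. The mean square error is therefore at least $\mathbb E\|\Pi X\|^2\ge1/(2k)$.

*Case (b): $N\le\ell\sigma^2/4$.* Take $X=(k\ell)^{-1/2}\sum_js_jX_j$, where $(X_j)$ is an orthonormal basis of $\mathcal S$ and the $s_j$ are independent uniform signs. Flipping one sign changes the law of the data by $2N/(k\ell\sigma^2)\le1/2$ in relative entropy, hence by at most $1/2$ in total variation. Each coordinate thus contributes at least $1/(2k\ell)$ to the mean square error.

**(i)** Take the Hamiltonians (5.1) with $g=0$ and $\deg f\le k-1$. With $b=\binom{m+k-1}{k-1}$, their fields form a space of dimension $\ell=(2d-m)b\ge db$. Case (a), with $a=2d$, applies if $N\le b/4$. Case (b) applies if $N\le d\sigma^2b/4$. Finally, $\max\{1,d\sigma^2\}\ge(1+2d\sigma^2)/3$.

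**(ii)** Apply case (a), with $a=1$, to the divergence-free fields $f(z_2,\dots,z_{2d})\,e_1$ with $\deg f\le k-1$.

**(iii)** This is a dimension argument in the style of [21]. For a unit vector $v$, let $H_v=\chi_k(\langle v,\cdot\rangle)/k$, so that $X_{H_v}\in\mathcal H^{(k)}_{d,1}$. The unit fields $E_v=\sqrt k\,X_{H_v}$ satisfy $\langle E_v,E_{v'}\rangle=\langle v,v'\rangle^k$. For independent uniform $v,v'$, the operator $Q=\mathbb E\,E_v\otimes E_v$ has squared Hilbert–Schmidt norm
$$\mathbb E\langle v,v'\rangle^{2k}\le\frac{(2k-1)!!}{(2d)^k}\le\Big(\frac k{2d}\Big)^k.$$
If $N\le(2d/k)^k/(8d)$, then Cauchy–Schwarz gives $\operatorname{Tr}\Pi Q\le1/2$ for every orthogonal projection $\Pi$ of rank at most $2dN$. The mean squared distance from $X_{H_v}$ to the output space is then at least $1/(2k)$.

**(iv)** Suppose that $\ell:=8N\le2d$. For a standard Gaussian scalar $g$, define $t$ by $\mathbb P(g>t)=1/\ell$, so that $1\le t^2\le2\log\ell$. With independent uniform signs $s_i$, let
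$$H=\tfrac14\sum_{i\le\ell}s_i(z_i-t)_+^2.$$
Then $2|\nabla^2H|_{\rm tr}$ is binomial with parameters $\ell$ and $1/\ell$, and $\|\nabla H\|^2=\frac14\mathbb E[(g-t)^2\mid g>t]\le\frac14$. Hence $X_H\in\mathcal T_d$.

For each $i$, with probability at least $7/8$ no sampled state has its $i$-th coordinate above $t$. In that case the data do not depend on $s_i$. The mean square error is thus at least $\frac78\|\nabla H\|^2$. Since $\mathbb P(g>t+1/t)\ge c\,\mathbb P(g>t)$ for $t\ge1$, this is at least $c/\log(8N)$, which proves the claim. ∎

### B.6 Proof of Theorem 4.6

Theorem 4.3 shows that (ii) implies (iii), and (iii) clearly implies (i).

Assume (i). Fix $\varepsilon>0$, and let $N$ observations suffice in every dimension. Take $H\in\mathcal F_{d_0}$ and regard it as a function on $\mathbb C^d$, with $d=2d_0+N$. Let $P$ be the projection onto $\mathbb C^{d_0}$.

Draw $x_1,\dots,x_N$ independently from $\gamma$. Let $V\subset\mathbb C^{d_0}$ be the complex span of the vectors $Px_i$ and $\nabla H(x_i)$, and let $V'$ be the complex span of the vectors $(I-P)x_i$. By the choice of $d$, there is a unitary $O_1$, measurable in the $x_i$, that fixes $V\oplus V'$ pointwise and maps $\mathbb C^{d_0}\ominus V$ into $(\mathbb C^{d_0})^\perp$.

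Let $O$ be an independent Haar-distributed unitary, and put $Z^{(i)}=Ox_i=OO_1x_i$. Each of $O$ and $OO_1$ is Haar-distributed and independent of these states. The Hamiltonians $H\circ O^{-1}$ and $H\circ(OO_1)^{-1}$ belong to $\mathcal F_d$, and both produce the observations $JO\nabla H(x_i)$. The same estimate is therefore within $\varepsilon$ of both fields in mean square, so
$$\mathbb E\|\nabla(H-H\circ O_1^{-1})\|^2\le4\varepsilon^2.$$

Conditional expectation given $Pz$ fixes $H$ and sends $H\circ O_1^{-1}$ to $\mathbb E_VH$. Hence, for some realization of $V$, the field $F'=\nabla(H-\mathbb E_VH)$ has $\|F'\|\le2\varepsilon$. The Hessian of $\mathbb E_VH$ has rank at most $\dim_{\mathbb R}V\le4N$. Moreover $\|F'_j\|\le\|(\nabla H)_j\|$ for each $j$. By (2.1) and Cauchy–Schwarz,
$$\tau_{4N}(X_H)^2\le\sum_jj\|F_j'\|^2\le\|F'\|\,\big(\|\nabla^2H\|^2+\|\nabla^3H\|^2\big)^{1/2}\le3\varepsilon.$$
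Since $N$ depends only on $\varepsilon$, this proves (ii). ∎

## Glossary of symbols

| Symbol | Meaning |
|---|---|
| $d$, $N$, $N_*$ | Degrees of freedom, sample size, effective sample size |
| $\gamma$, $\mu$ | Standard Gaussian measure, sampling measure |
| $\mathcal W_d$ | Fields with $\Vert X\Vert\le1$ and $\Vert DX\Vert\le1$ |
| $\mathcal X_{d,r}$, $\mathcal H_{d,r}$ | General and Hamiltonian fields in $\mathcal W_d$ with Jacobian rank at most $r$ |
| $\mathcal T_d$ | Hamiltonian fields in $\mathcal W_d$ with a trace-norm bound on the Hessian |
| $\tau_r$ | Rank defect |
| $\chi_j$, $S_j$ | Normalized Hermite polynomials, Hermite tensors |
| $\mathcal B_M(V)$ | Trigonometric sums of size at most $M$ with frequencies in the unit ball of $V$ |
| $\widehat h$, $\mathsf N_\varepsilon$ | Learned-kernel estimator, sample complexity |
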